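\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\WS}{\textit{WalkSAT}}
\newcommand{\Tmax}{T_{\max}}
\newcommand{\Tunif}{T_{\mathrm{unif}}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\title{Annihilating Random Walks on Hypergraphs and the Hardness of Predicting \WS{} on 3-XOR-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the expected running time of \WS{} on an individual instance of 3-XOR-SAT is hard to estimate, even very roughly. Fix $0<\varepsilon<1/2$ and consider connected satisfiable instances with $N$ variables. It is \#P-hard, under Turing reductions, to distinguish those that take at most $2^{N^{\varepsilon}}$ expected flips from every start from those that take at least $2^{N^{1-\varepsilon}}$ from a random start. Unless the polynomial hierarchy collapses, no bound computable in that hierarchy is therefore even roughly tight on all satisfiable instances. This includes Cheeger-type bounds like those of Istrate, Bonchi\c{s} and Marin. Our hard instances are neither acyclic nor uniquely satisfiable.

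The proof shows that annihilating random walks on unweighted 3-uniform hypergraphs can simulate directed linear networks with many separated time scales, and that such networks can amplify an exponentially small difference between two probabilities.
\end{abstract}

\section{Introduction}

Annihilating random walks and the voter model are among the most tractable interacting particle systems \cite{liggett}. Both are linear over $\mathbb F_2$, and each is dual to the other \cite{griffeath}. On a finite graph their absorption times are polynomial, and can be bounded using the edge expansion of the graph.

Istrate, Bonchi\c{s} and Marin \cite{ibm} extended these systems to hypergraphs in order to study \WS{} on systems of linear equations modulo~2. For uniquely satisfiable and for acyclic instances they obtained upper bounds on the expected running time in terms of two cut parameters, the \emph{odd Cheeger drift} and the \emph{odd Cheeger time}. The bounds require nonnegative drift. They asked whether the restrictions on the instances can be lifted, and whether the structure of the dual hypergraph also yields lower bounds. The best outcome would be a structural parameter that determines the running time of every satisfiable instance up to a polynomial relation, as conductance determines the relaxation time of a lazy reversible chain.

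We prove that no Cheeger-type parameter does this, unless the polynomial hierarchy collapses. \textbf{For connected satisfiable instances of 3-XOR-SAT with $N$ variables, it is \#P-hard to decide whether \WS{} needs at most $2^{N^{\varepsilon}}$ or at least $2^{N^{1-\varepsilon}}$ expected flips.} The running time is always $O(2^N)$, so on a doubly logarithmic scale this gap covers nearly the whole possible range. Solving the instances is trivial, since all their right-hand sides are zero.

Two features of the dynamics stand in the way of a reduction. First, it is linear once the random choices are fixed, so one cannot wire Boolean gates into the formula. We compute with probabilities instead. Second, an equation has no direction and no weight, since each of its variables is equally likely to be flipped. We show that a pair of equations can nevertheless give a particle a drift. Walking against this drift provides one-way operations with exponentially small rates.

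Section~\ref{sec:problem} states the problem and discusses earlier work, and Section~\ref{sec:prelim} recalls the duality we use. Section~\ref{sec:networks} carries out the reduction for an idealized particle system (Theorem~\ref{thm:network}). The main result, Theorem~\ref{thm:main}, is stated in Section~\ref{sec:main}. Section~\ref{sec:proofmain} derives it from a simulation result (Theorem~\ref{thm:sim}), which is proved in Section~\ref{sec:proofsim}.

\section{Problem Statement}\label{sec:problem}

\begin{definition}
An instance $\Phi$ of \emph{3-XOR-SAT} is a system of $m$ distinct linear equations over $\mathbb F_2$ in $N$ variables, with exactly three variables in each equation. It is \emph{connected} if its formula hypergraph, whose vertices are the variables and whose hyperedges are the equations, is connected.
\end{definition}

As long as some equation is violated, \WS{} \cite{papadimitriou} picks a uniformly random violated equation and flips a uniformly random variable in it. There are no restarts. For satisfiable $\Phi$, let $\Tunif(\Phi)$ be the expected number of flips from a uniformly random assignment. Let $\Tmax(\Phi)\ge\Tunif(\Phi)$ be the expected number from the worst assignment. Our question is: \textbf{how accurately can $\Tunif$ and $\Tmax$ be read off from the instance?}

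\subsection{Related results}

For random XOR-SAT, methods from statistical physics predict a transition from linear to exponential running time \cite{bhw,sm}. Rigorous exponential lower bounds for \WS{} are known under a negative drift condition \cite{ibm}, for random $k$-SAT at high density \cite{chh}, and for explicit 3-CNF families \cite{ghj}. These works exhibit slow instances. They do not address the complexity of recognizing them.

The closest hardness results concern much broader models. He, Reeves, Witt and Yao \cite{hrwy} rule out, under complexity assumptions, general polynomial-time difficulty measures for black-box optimization. Bhatnagar, Bogdanov and Mossel \cite{bbm} prove that estimating the mixing time of a Markov chain is PSPACE-complete when its transition rule is an arbitrary circuit. Loscos, Mart\'i-Oliet and Rodr\'iguez \cite{lmr} prove PSPACE-hardness of predicting the output of stochastic local search algorithms. Here, in contrast, the update rule is fixed and linear, and the only input is an unweighted 3-uniform hypergraph.

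\section{Preliminaries}\label{sec:prelim}

All instances that we construct are \emph{homogeneous}: their right-hand sides are zero. We identify an equation with its set of variables, and sets with vectors over $\mathbb F_2$. Thus $+$ denotes symmetric difference.

\begin{definition}
Give each pair $(v,e)$, where $e$ is an equation and $v\in e$, an independent Poisson clock of rate one. The state of the \emph{annihilating random walk on $\Phi$}, or simply \emph{the walk}, is a set $y$ of variables. If $(v,e)$ rings while $v\in y$, then $e$ \emph{fires from $v$}, and the walk jumps to $y+e$.
\end{definition}

These are the moves studied in \cite{ibm}, but on the formula hypergraph rather than its dual. For fixed clocks, $y_t$ is a linear function of $y_0$. The next lemma is an instance of cancellative duality \cite{griffeath}.

\begin{lemma}\label{lem:dual}
Let $\Phi$ be homogeneous.
\begin{itemize}
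\item[(a)] Suppose that for every equation $e$ the walk from $y_0=e$ is empty at time $t$ with probability at least $1-1/(2m)$. Then $\Tmax(\Phi)\le 6mt$.
\item[(b)] Suppose that a variable $o$ is zero in every solution, and that with probability at least $1/2$ the walk from $\{o\}$ makes $J$ jumps without becoming empty. Then $\Tunif(\Phi)\ge J/(4m)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let a ring of $(v,e)$ act on an assignment $x$ by $x_v\leftarrow x_v+\langle e,x\rangle$. The rings that change $x$ form a run of \WS. This linear map is the transpose of $y\mapsto y+y_ve$. Reversing the order of the rings shows that $\langle y_0,x_t\rangle$ and $\langle y_t,x_0\rangle$ have the same distribution. The same holds after a fixed number of rings.

In (a), a union bound shows that from any $x_0$ all equations hold at time $t$ with probability at least $1/2$. So a solution is found in expected time at most $2t$, and the total clock rate is $3m$.

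In (b), the walk is nonempty after $J$ rings with probability at least $1/2$. For uniform $x_0$ we therefore have $x_o=1$ after $J$ rings with probability at least $1/4$. So the expected number of rings needed to find a solution is at least $J/4$. Until then, each ring is a flip with conditional probability at least $1/m$.
\end{proof}

We use two results from complexity theory. Computing the number $i(G)$ of independent sets of a bipartite graph $G$ is \#P-complete \cite{pb}. The polynomial hierarchy PH is contained in $\mathrm P^{\#\mathrm P}$ \cite{toda}. From now on $G$ is a bipartite graph with $n$ vertices, and $\kappa$ is an integer with $1\le\kappa\le2^n$. We want to decide whether $i(G)<\kappa$. Adding an isolated vertex and doubling $\kappa$ preserves the answer, so we may assume that $n$ is large.

\section{A Simpler Setting: Networks with Priorities}\label{sec:networks}

We first allow ourselves directed moves and perfectly separated time scales.

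\begin{definition}
A \emph{network} consists of a finite set of \emph{registers} and a list of \emph{gates}, possibly with repetitions. A gate $R\to U$ has a register $R$ as its \emph{head}, a set $U$ of registers, and a nonnegative integer \emph{level}. A \emph{state} $\xi$ is a set of registers, each viewed as holding a particle. A gate is \emph{enabled} if its head is in $\xi$. One \emph{step} chooses uniformly among the enabled gates of lowest level and replaces $\xi$ by $\xi+\{R\}+U$. A run halts when no gate is enabled.

A \emph{machine} is a network with registers $\inn$ and $\out$, where $\out$ is the only register that heads no gate. Its \emph{value} is the probability that the run from $\{\inn\}$ halts in $\{\out\}$. Its \emph{cost} is the largest expected length of a run, over all initial states.
\end{definition}

\subsection{Counting and amplification}

The first machine encodes $i(G)$ in the bias of a cubic polynomial, a familiar source of \#P-hardness \cite{ek}.

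\begin{lemma}\label{lem:count}
Given $G$ and a dyadic $\eta\in[0,1/2)$ with $O(n)$ bits, one can build in polynomial time a machine with $O(n^2)$ gates, cost $O(n^2)$, and value $\eta+2^{-12}(1-i(G)2^{-n})$.
\end{lemma}

\begin{proof}
Let $V_1,V_2$ be the sides of $G$. Write $R\to U\mid U'$ for a pair of gates. For $u\in V_1$, $v\in V_2$ and edges $uv$, take the gates
\[
S\to\{X_u:u\in V_1\},\quad X_u\to\{Y_{uv}:uv\in E(G)\}\mid\emptyset,\quad Y_{uv}\to\{X_v\}\mid\emptyset,\quad X_v\to\{\out\}\mid\emptyset .
\]
In front of them put a tree of $O(n)$ fair choices that sends a particle from $\inn$ to $S$ with probability $2^{-11}$, sends it to $\out$ with probability $\eta$, and otherwise deletes it. Give the gates of each head their own level, increasing in a topological order.

Each register then acts at most once, so its choice can be sampled in advance. Starting from $\{S\}$, the final content of $\out$ is $\sum_{uv}a_ub_{uv}a_v$, where the $a$'s and $b$'s are independent fair bits. This is zero if $\{w:a_w=1\}$ is independent in $G$, and is a fair bit otherwise. So it equals one with probability $(1-i(G)2^{-n})/2$.
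\end{proof}

Next we magnify small differences in value by iterating a map with an unstable fixed point. This idea goes back to Moore and Shannon \cite{ms} and Valiant \cite{valiant}. Their constructions use several copies of the previous stage. We need $\Theta(n)$ stages, so we must use only one copy. Define
\[
\psi(\lambda)=\frac{12000}{\lambda+400}\Big(\frac{\lambda}{402}+\frac{400}{\lambda+2}\Big),\qquad I=[29,400].
\]

\begin{lemma}\label{lem:amp}
Let $\mathcal M$ be a machine of cost $c\ge1$ and value $p$, with $\lambda=12000p\in I$. By adding $O(1)$ registers and gates we obtain a machine of value $\psi(\lambda)/12000$ and cost at most $2^{11}c$.
\end{lemma}

\begin{proof}
Add registers $\inn',P,Q,W,\out'$ and two levels above those of $\mathcal M$. The lower new level contains $\inn'\to\{P,Q\}$ and $\out\to\{P,W\}$. The upper one contains
\[
P\to\{P,\inn\}\ \ (12000\text{ copies}),\qquad Q\to\{W\}\ \ (400\text{ copies}),\qquad W\to\{\out'\}\mid\emptyset .
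\]
A step $P\to\{P,\inn\}$ is followed by a complete run of $\mathcal M$. Its net effect is to move the particle from $P$ to $W$ with probability $p$, and otherwise to do nothing.

So we may picture two particles that move to $W$ in continuous time, at rates $\lambda$ and $400$. A particle leaves $W$ at rate $2$, and is then equally likely to reach $\out'$ or to vanish. If the two meet in $W$, they annihilate. Otherwise exactly one reaches $\out'$ with probability $1/2$. The new value is thus
\[
\frac12\Big(\frac{\lambda}{\lambda+400}\cdot\frac{2}{402}+\frac{400}{\lambda+400}\cdot\frac{2}{\lambda+2}\Big)=\frac{\psi(\lambda)}{12000}.
\]
From any state, the expected number of steps on the upper level is at most $1/p+4\le418$. Hence the cost is at most $419(c+2)\le 2^{11}c$.
\end{proof}

\begin{lemma}\label{lem:psi}
The map $\psi$ is decreasing on $I$ and maps $I$ into itself. It has a fixed point $\lambda^*\in(100,101)$, and there is $\delta\in(0,1)$ such that $|\psi(\lambda)-\lambda^*|\ge1.03\min(|\lambda-\lambda^*|,\delta)$ on $I$.
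\end{lemma}

\begin{proof}
The calculation is in the Appendix.
\end{proof}

Put $p^*=\lambda^*/12000$. By bisection, compute a dyadic $\eta$ within $2^{-n-14}$ of
$p^*-2^{-12}(1-(\kappa-\frac12)2^{-n})$. The value $p_0$ given by Lemma~\ref{lem:count} then satisfies $2^{-n-14}\le|p_0-p^*|\le2^{-11}$, so $12000p_0\in I$. Moreover $p_0>p^*$ exactly when $i(G)<\kappa$.

Apply Lemma~\ref{lem:amp} a total of $24(n+14)$ times. This number is even and $1.03^{24}>2$. By Lemma~\ref{lem:psi}, the final value $p$ lies on the same side of $p^*$ as $p_0$, at distance at least $\delta/12000$. Fix positive integers $a,b$ with $|a/b-p^*|\le\delta/24000$. We have built a machine $\mathcal M$ with $O(n^2)$ gates and cost $2^{O(n)}$ such that, for an absolute constant $\gamma>0$,
\begin{equation}\label{eq:gap}
bp\ge a+\gamma\ \text{ if } i(G)<\kappa,\qquad bp\le a-\gamma\ \text{ if } i(G)\ge\kappa .
\end{equation}

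\subsection{From a probability to a running time}

Fix an integer $d\ge2$ and let $L=n^d$. Take registers $s_0,\dots,s_L$ and disjoint copies $\mathcal M_0,\dots,\mathcal M_{L-1}$ of $\mathcal M$, all using the same levels. Add a new level with the gates $\out_j\to\{s_j,s_{j+1}\}$. Above it add a top level with the gates
\[
s_j\to\{s_j,\inn_j\}\ \ (b\text{ copies},\ j<L),\qquad s_j\to\{s_{j-1}\}\ \ (a\text{ copies},\ j>0),\qquad s_L\to\emptyset .
\]

\begin{definition}
A network is \emph{normal} if every register heads a gate and every gate is written as $R\to A+B$, for registers $A,B\ne R$. We require $A=B$ for gates of level $0$, which thus delete a particle, and $A\ne B$ for all other gates.
\end{definition}

To make our network normal, replace each gate $R\to\{U_1,\dots,U_r\}$ of level $i$ by new \emph{auxiliary} registers $R_0,\dots,R_{r+1}$ and the gates
\begin{align*}
&R\to R_0+R_1 &&\text{at level } i+2,\\
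&R_j\to U_j+R_{j+1}\quad(1\le j\le r) &&\text{at level }1,\\
&R_0\to R+R,\quad R_{r+1}\to R+R &&\text{at level }0.
\end{align*}
Auxiliary registers are always emptied first, so each old step becomes $r+3$ new steps with the same effect.

Call the result $\mathcal N(G,\kappa)$. It has $O(n^2)$ levels and $O(Ln^3)$ gates, and each register appears $O(n^2)$ times in the list of gates. Give \emph{position} $j$ to $s_j$, to the registers of $\mathcal M_j$, and to the auxiliary registers of the gates they head. Positions within a gate differ by at most one. The \emph{front} of a state is its largest occupied position, or $0$ if it is empty.

\begin{theorem}\label{thm:network}
Start $\mathcal N(G,\kappa)$ in any state, and let $\rho$ be its front. The following hold with probability $1-o(1)$ as $n\to\infty$, uniformly in the initial state.
\begin{itemize}
\item[(i)] If $i(G)<\kappa$, the run reaches $\emptyset$ within $2^{n^2}$ steps.
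\item[(ii)] If $i(G)\ge\kappa$, the run reaches front at most $n/2$ within $2^{n^2}$ steps, and until then its front is at most $\rho+n/2$.
\end{itemize}
\end{theorem}

\begin{proof}
After $2^{O(n)}$ expected steps, only registers $s_j$ with $j\le\rho+1$ are occupied. From then on each top-level step is followed by $2^{O(n)}$ expected lower-level steps. Give each enabled top-level gate rate one in continuous time. The particles then perform annihilating walks on $\{0,\dots,L\}$. They move right at rate $bp$, move left at rate $a$, and are deleted at rate one at $L$. They can be realized as a subset of at most $L+1$ independent walkers. The expected number of top-level steps up to time $L^3$ is $O(L^4)$. So with probability $1-o(1)$ this period comprises at most $2^{n^2}$ steps in all.

In case (i), each walker has expected lifetime $O(L)$ by \eqref{eq:gap}. All are gone at time $L^3$ with probability $1-O(1/L)$.

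In case (ii), \eqref{eq:gap} gives constants $\theta>1$ and $\gamma'>0$ with $bp(\theta-1)+a(\theta^{-1}-1)\le-\gamma'$. The position $Z_t$ of a walker therefore satisfies $E[\theta^{Z_t}]\le\theta^{\rho+1}e^{-\gamma't}+O(1)$, where a deleted walker contributes zero. The probability that some walker is beyond $n/2$ at time $L^3$ is $O(L\theta^{-n/2})$. The expected number of moves made from positions at least $\rho+n/4$ up to that time is $O(L^4\theta^{-n/4})$. Between top-level steps the front exceeds the rightmost walker by at most one, so (ii) follows.
\end{proof}

\section{Beyond Priorities: 3-XOR-SAT}\label{sec:main}

Fix $0<\varepsilon<1/2$. Call a satisfiable instance with $N$ variables \emph{fast} if $\Tmax\le2^{N^\varepsilon}$, and \emph{slow} if $\Tunif\ge2^{N^{1-\varepsilon}}$.

\begin{theorem}\label{thm:main}
For each fixed $\varepsilon$ there is a polynomial-time algorithm that maps $(G,\kappa)$ to a connected homogeneous instance of 3-XOR-SAT, which is fast if $i(G)<\kappa$ and slow if $i(G)\ge\kappa$. In particular, distinguishing fast from slow instances is \#P-hard under polynomial-time Turing reductions.
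\end{theorem}

The last sentence follows by binary search on $\kappa$. Say that an integer-valued function $\beta$ of instances is \emph{computable in PH} if $\{(\Phi,j):\beta(\Phi)\ge j\}\in\mathrm{PH}$, with $j$ written in binary. This covers every expression built from polynomial-time computable quantities by a bounded number of nested maxima and minima over sets of variables or equations. The odd Cheeger time and the minimum odd Cheeger drift are extrema of this kind.

\begin{corollary}\label{cor:ph}
Assume that PH does not collapse, and let $\beta$ be computable in PH. Among connected satisfiable instances of 3-XOR-SAT:
\begin{itemize}
\item[(i)] if always $\Tunif\le\beta$, then $\beta\ge2^{N^{1-\varepsilon}}$ on infinitely many fast instances;
\item[(ii)] if always $\Tmax\ge\beta$, then $\beta\le2^{N^{\varepsilon}}$ on infinitely many slow instances.
\end{itemize}
\end{corollary}

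\begin{proof}
Apply Theorem~\ref{thm:main} with a rational $\varepsilon'<\varepsilon$. If (i) fails, the test $\beta\ge2^{\lfloor N^{1-\varepsilon'}\rfloor}$ separates its two outcomes for all large $N$. If (ii) fails, the test $\beta>2^{\lceil N^{\varepsilon'}\rceil}$ does. Either way $\mathrm P^{\#\mathrm P}$, and hence PH, lies in a fixed level of PH.
\end{proof}

We add three comments on the scope of these results.
\begin{itemize}
\item[-] The slow bound is close to the largest possible. Each flip approaches a fixed solution with probability at least $1/3$, and the usual birth-and-death comparison gives $\Tmax\le2^{N+2}$ \cite[Section 7.1]{mu}.
\item[-] The fast bound cannot be made polynomial unless $\mathrm P^{\#\mathrm P}\subseteq\mathrm{BPP}$. Indeed, simulation distinguishes $\Tmax\le t$ from $\Tmax>20mt$ in randomized time $t\cdot N^{O(1)}$; see the Appendix.
\item[-] Our instances have linearly dependent equations and many solutions. So the corollary limits the extension of the results of \cite{ibm} to all satisfiable instances. It says nothing about bounds restricted to acyclic or uniquely satisfiable ones.
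\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

\subsection{Translating a network into equations}

Let $\mathcal N$ be a normal network and $\nu$ a large integer. Assume that all levels are less than $\nu$, that each register appears at most $\nu$ times in the list of gates, and that there are at most $2^\nu$ gates. Put
\[
\ell=\nu^6,\qquad \ell_i=\ell+i\nu^3,\qquad D=2\ell,\qquad M=\ell^2,\qquad \tau=3^{\ell-\nu^5}.
\]
The homogeneous instance $\Phi(\mathcal N)$ is assembled from four kinds of parts.

\begin{itemize}
\item[(a)] \textbf{Blocks.} A block has $M$ \emph{single sites}, of one variable each, and $M$ \emph{twin sites}, of two variables each. For each single site and each twin site there is an equation on their three variables. Equations not of this kind are \emph{external}. They meet blocks only in single sites, called \emph{ports}, and each port lies in exactly one external equation.

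\item[(b)] \textbf{Diodes.} A diode joins an \emph{inner} block to an \emph{outer} block. It uses a port $u$ of the inner block, three ports $v_1,v_2,v_3$ of the outer block, and a new variable $c$, its \emph{connector}. Its equations are
\[
c+v_1+v_2=0,\qquad c+v_3+u=0 .
\]

\item[(c)] \textbf{Registers.} A register $R$ consists of a block called its \emph{core} and of $\nu$ \emph{legs}. The core has depth $0$. Each leg is a path of blocks of depths $1,\dots,D$ leading away from the core. Consecutive blocks are joined by ten diodes, the deeper block being the outer one. A connector has the depth of its outer block. We fix a single site $o_R$ of the core that is not a port.

\item[(d)] \textbf{Gates.} A gate $R\to A+B$ of level $i$ is given three legs of its own: a \emph{write leg} of $R$, and one \emph{read leg} in each of $A$ and $B$ (two different legs if $A=B$). The \emph{tap} of the write leg is its block of depth $\ell_i$. The tap of a read leg is its block of depth $D$. The \emph{gate equation} consists of one port from each of the three taps.
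\end{itemize}

Each register has $\nu^{O(1)}$ variables and equations. In any solution, all single sites of a register have a common value, and these values satisfy $R=A+B$ for every gate.

We count connectors as sites. A \emph{configuration} is a union of sites, and we say that each of them holds a particle. Equations are configurations, so the walk maps configurations to configurations. Let $\pi(y)$ be the set of registers whose blocks together hold an odd number of particles of $y$. The map $\pi$ is linear. Firing the equation of a gate $R\to A+B$ adds $R+A+B$ to $\pi(y)$, and no other firing changes $\pi(y)$.

Two registers are \emph{adjacent} if they appear in a common gate. A configuration lies \emph{within distance $r$} of a set of registers if every register it occupies does. Only the empty configuration lies within a finite distance of $\emptyset$.

\begin{theorem}\label{thm:sim}
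Start the walk on $\Phi(\mathcal N)$ in any configuration $y_0$, and write $\xi_k=\pi(y_{k\tau})$. The walk can be coupled with a run of $\mathcal N$ from $\xi_1$ so that, with probability $1-o(1)$, there is $K$ with $(K+2)\tau\le9^\ell$ and the following properties.
\begin{itemize}
\item[(i)] After consecutive repetitions are deleted, $\xi_1,\dots,\xi_K$ is the run up to step $2^\nu$, or up to $\emptyset$ if that comes first.
\item[(ii)] For $t\le2\tau$, the configuration $y_t$ lies within distance $4$ of the registers occupied by $y_0$. For $1\le k\le K$ and $(k+1)\tau\le t\le(k+2)\tau$, it lies within distance $4$ of $\xi_k$.
\end{itemize}
Here $o(1)$ refers to $\nu\to\infty$ and is uniform in $\mathcal N$ and $y_0$.
\end{theorem}

\subsection{The fast case and the slow case}

Let $\Phi=\Phi(\mathcal N(G,\kappa))$, with $\nu=n^3$. This instance is connected and can be built in polynomial time. Both $N$ and $m$ lie between $L$ and $Ln^{O(1)}$, where the exponent does not depend on $d$.

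\emph{Suppose that $i(G)<\kappa$.} By Theorems~\ref{thm:network}(i) and~\ref{thm:sim}, the walk from any configuration is empty at time $9^\ell$ with probability at least $1/2$. Repeating this $\lceil\log_2 2m\rceil$ times and applying Lemma~\ref{lem:dual}(a) gives $\Tmax\le2^{O(n^{18})}$.

\emph{Suppose that $i(G)\ge\kappa$.} Define the front of a configuration as the front of the set of registers it occupies. A jump raises it by at most one. By Theorems~\ref{thm:network}(ii) and~\ref{thm:sim}, from any configuration of front $\rho$, the front drops to $n$ or below before reaching $\rho+n$ with probability at least $9/10$.

Start the walk at $\{o_{s_0}\}$. An \emph{excursion} begins when the front reaches $2n$ and ends when it is next at most $n$. By the strong Markov property, an excursion reaches front $L-n$ with probability at most $10^{-(L/n-3)}$. Each excursion begins with a jump. Hence, with probability at least $1/2$, the front stays below $L-n$ during the first $J=2^{L/n}$ jumps.

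On this event the walk cannot become empty, because of a parity invariant. Label each $s_j$ by $\chi(s_j)=1$ and each register of a machine by $0$. For the auxiliary registers of a gate $R\to\{U_1,\dots,U_r\}$, put $\chi(R_0)=0$ and $\chi(R_j)=\chi(U_j)+\dots+\chi(U_r)$ for $1\le j\le r+1$. Then $\chi(R)+\chi(A)+\chi(B)=0$ in $\mathbb F_2$ for every normal gate but one. The exception comes from $s_L\to\emptyset$, and all its registers have position $L$. So $\sum_{R\in\pi(y_t)}\chi(R)=1$ until the front reaches $L$.

Every solution has $s_L=0$ and $s_j=s_{j-1}$ for all $j>0$, so it gives $o_{s_0}$ the value zero. Lemma~\ref{lem:dual}(b) now yields $\Tunif\ge2^{L/n}/(4m)$.

If $d$ is large enough in terms of $\varepsilon$, then $\Phi$ is fast in the first case and slow in the second. \qed

\section{Proof of Theorem~\ref{thm:sim}}\label{sec:proofsim}

The proof has four steps.
\begin{itemize}
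\item[-] A lone particle in a leg moves toward the core three times as often as away from it. Occasionally it creates further particles, which we control by a branching argument (Section~\ref{sec:drift}).
\item[-] A register left to itself is soon reduced to at most one particle (Section~\ref{sec:clean}).
\item[-] A particle in a core reaches a tap of depth $h$ at a rate close to $3^{-h}$. So gates fire from their write legs, and their levels act as priorities (Section~\ref{sec:rates}).
\item[-] A time window of length $\tau$ is long enough for the registers to settle, and short enough that two gates almost never act in it (Section~\ref{sec:complete}).
\end{itemize}
We write $f\lesssim g$ for $f\le2^{O(\nu^2)}g$. This absorbs the total number of sites, which is $2^{O(\nu)}$. A process is \emph{gate-free} if all gate equations have been deleted.

\subsection{Drift along a leg}\label{sec:drift}

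In this subsection any set of gate equations may have been deleted. The \emph{outer walk} is the version of the walk in which particles placed in a core are erased at once. It is still linear, and it uses no clock of a core variable.

An \emph{injection} is a ring of a clock $(u,\{c,v_3,u\})$ with $u$ in a core. Each leg receives injections at rate ten. Outside the cores, the walk is the sum of the outer walk from its initial configuration and of outer walks started from $\{c,v_3\}$, one at each injection that finds $u$ occupied.

An \emph{episode} is an outer walk started from one particle and stopped as follows. If the particle is on a connector, stop at the first jump. Otherwise wait until it fires an external equation. If that is a gate equation, stop. If it belongs to a diode, continue until the connector is empty and at most one particle remains. Should another external equation fire from a port before then, stop at once and call this an \emph{accident}. An episode ends with at most four particles.

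\begin{lemma}\label{lem:episode}
The duration $\zeta$ of an episode satisfies $\Pr[\zeta>t]=O(e^{-\Omega(t/M)})$. An accident has probability $O(1/M)$. Up to errors $O(1/M)$, an episode started in a block of depth $h$ with no gate port ends with one particle, in a block of depth
\begin{itemize}
\item[-] $h-1$, $h$ or $h+1$, with probabilities $3/8$, $1/2$, $1/8$, if $h<D$;
\item[-] $h-1$ or $h$, with probability $1/2$ each, if $h=D$.
\end{itemize}
Here depth $0$ means that the particle is erased. If the block has a gate port, then, up to the same errors, the gate equation fires with probability $g\le1/31$ and the probabilities above are multiplied by $1-g$.
\end{lemma}

\begin{proof}
Inside a block, a particle alternates between uniformly random single and twin sites. It leaves them at rates $M$ and $2M$. At a port it fires the external equation at rate one. A block of a leg has between $30$ and $41$ ports, so in each unit of time the particle fires an external equation with probability $\Theta(1/M)$. Unless it does so before its first move, which has probability at most $1/M$, the port it uses is uniform by symmetry. Thirty ports belong to inward diodes, ten belong to outward diodes if $h<D$, and at most one belongs to a gate.

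After a diode equation fires, the connector is occupied and one of the two blocks holds a particle. The connector then fires one of its two equations, each with probability $1/2$. The equation $\{c,v_1,v_2\}$ preserves the parities of both blocks, and $\{c,v_3,u\}$ changes both. So, counting erased particles, each block is the odd one with probability $1/2$. Barring an accident, the surplus pair, if any, annihilates and leaves one particle in the odd block.

Two particles in a block are on opposite sides for a constant fraction of the time, and then they meet at rate three. Hence each unit of time after the first external firing ends the episode with probability $\Omega(1)$. In such a unit, each of the at most three particles spends expected time $O(1/M)$ on ports. This proves the bounds on accidents and on $\zeta$.
\end{proof}

Consequently, for $1<\theta\le4$, an episode in a block of depth $h<D$ with no gate port multiplies the expectation of $\theta^{\text{depth}}$ by $\mu(\theta)+O(1/M)$, where
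\[
\mu(\theta)=\frac{3}{8\theta}+\frac12+\frac\theta8=1+\frac{(\theta-1)(\theta-3)}{8\theta}.
\]
The factor is smaller at depth $D$, or if erased particles are given weight zero.

\begin{lemma}\label{lem:leg}
There is a constant $\alpha>0$ such that the following hold.
\begin{itemize}
\item[(a)] The outer walk from a site of depth $h$ has a particle at depth at least $h'$, at some time at least $t$, with probability $O(2^{h-h'/2}e^{-\alpha t/M})$.
\item[(b)] The gate-free outer walk from a site of depth $h$ ever reaches depth $h'\ge h$ with probability $O(\ell\,3^{h-h'})$.
\item[(c)] Start the walk with one particle, in the block of depth $2$ of a write leg of level $i$. With probability at least $3^{-\ell_i}$ it becomes a single particle in the tap within time $M^2$, without firing a gate equation.
\end{itemize}
\end{lemma}

\begin{proof}
When an episode ends, let each remaining particle start a new episode, driven by the same clocks. By linearity, the outer walk is at all times the sum of the episodes in progress. Only finitely many episodes start in a bounded time, since there are only finitely many rings. The episodes are dependent. However, each has the law described in Lemma~\ref{lem:episode} given the past at its start, and we use only first moments.

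(a) Consider a leg whose tap has depth $h^*$, taking $h^*=D$ for a leg not assigned to a gate. Give its block sites of depth $h$ the weight $\theta^h$, where $\theta=2^{\ell/h^*}\in[\sqrt2,2]$. Give its connectors of depth $h$ the weight $10\theta^h$. Sites in all taps then have the same weight $2^\ell$, and $\mu(\theta)<0.95$.

An episode that starts at weight $w$ visits only sites of weight $O(w)$. If it starts on a connector, it ends with total weight at most $w/5$. If it starts in a block, the expected total weight $w'$ at its end is at most
\[
\Big(\frac{30}{31}\cdot0.95+\frac{2}{31}+O(1/M)\Big)w\le0.99w .
\]
For a small constant $\alpha$, the tail bound on $\zeta$ gives $E[e^{\alpha\zeta/M}w']\le0.995w$ and $E[e^{\alpha\zeta/M}]\le2$. Let $w_0=O(2^h)$ be the weight of the initial site. Summing over the generations of episodes, we get
\[
E\sum_{\text{episodes}}e^{\alpha\cdot(\text{end time})/M}\cdot(\text{starting weight})\le400w_0 .
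\]
The event in (a) requires an episode of starting weight $\Omega(2^{h'/2})$ that ends at time $t$ or later. Markov's inequality gives the claim.

(b) Use the same form of weights, with $\theta=3-1/\ell$. Since $M=\ell^2$, each generation multiplies the expected weight by at most $1-\Omega(1/\ell)$. The expected sum of all starting weights is therefore $O(\ell\theta^h)$. Apply Markov's inequality, and note that $(3/\theta)^D=O(1)$.

(c) Follow successive episodes until the depth is $1$ or $\ell_i$, or an accident occurs. Before then no core is touched, so the walk and the outer walk agree. Let $\theta=3+1/\ell$ and $f(h)=\theta^{h-1}-1$, with $f=0$ after an accident. Since $\mu(\theta)=1+\Omega(1/\ell)$, the value of $f$ is a bounded submartingale. So the tap is reached with probability at least $f(2)/f(\ell_i)\ge2\theta^{1-\ell_i}\ge3\cdot3^{-\ell_i}$. By (a), these episodes last beyond time $M^2$ with probability $O(e^{-\alpha M})=o(3^{-\ell_i})$.
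\end{proof}

Only the at most three legs of one gate can send particles into a given leg in the outer walk. Sum (a) over their initial particles and over all their injections. For the walk from any configuration, for $t\ge M^2$ and for $1\le h\le D$, this gives
\begin{equation}\label{eq:shallow}
\Pr[\text{a given leg has a particle at depth}\ge h\text{ at time }t]\le\nu^{O(1)}2^{-h/2}.
\end{equation}

\subsection{Stabilization of a register}\label{sec:clean}

We will sometimes \emph{prescribe} jumps. If there are at most $\nu^2$ particles, the total jump rate is $\nu^{O(1)}$. Any possible jump then comes next, and within unit time, with probability at least $\nu^{-O(1)}$.

A constant number of prescribed jumps suffices to move a particle within its block, or to annihilate two particles in a block. It also suffices to move a particle that is alone in its block to a neighboring block. To do so, bring it to $v_3$ or $u$, fire $\{c,v_3,u\}$, fire $\{c,v_1,v_2\}$ from $c$, and annihilate the surplus pair in the outer block.

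\begin{lemma}\label{lem:clean}
Start the gate-free walk in any configuration $y$ of a register $R$. Except with probability at most $3^{-\ell}$, within time $2^{\nu^2}$ it visits $\{o_R\}$ if $\pi(y)=\{R\}$, and $\emptyset$ if $\pi(y)=\emptyset$.
\end{lemma}

\begin{proof}
We make repeated attempts, each in three stages. First wait for time $M^2$. By \eqref{eq:shallow}, with probability at least $1/2$ all particles now have depth at most some $h_0=O(\log\nu)$.

Next require that no clock $(v,e)$, with $e$ external and $v$ a port of depth at most $h_0$, rings for time $C\log\nu$, where $C$ is a large constant. This has probability $e^{-O(\nu\log^2\nu)}$. Given this, with probability $1-o(1)$ all connectors empty in the first half of the period. In the second half the blocks evolve separately. With probability $1-o(1)$, in each block of depth at most $h_0$, the one-particle walks from all its sites coalesce, since any two meet in unit time with probability $\Omega(1)$. By linearity each block then holds at most one particle.

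Finally prescribe $O(\nu\log\nu)$ jumps. They sweep each leg inward from depth $h_0$, annihilate pairs on the way, and bring the last particle, if any, to $o_R$.

An attempt takes time at most $2M^2$ and succeeds with probability at least $e^{-O(\nu\log^2\nu)}$. So all attempts within time $2^{\nu^2}$ fail with probability at most $\exp(-2^{\nu^2/2})\le3^{-\ell}$.
\end{proof}

\subsection{The rate of a gate}\label{sec:rates}

Fix a time window of length $\tau$. A leg with a tap \emph{leaks} if, for some injection into it during the window, the gate-free outer walk from one of the two injected sites reaches the depth of the tap within the window. This event depends only on the clocks of the block and diode equations of that leg. So different legs leak independently. By Lemma~\ref{lem:leg}(b), a leg whose tap has depth $h$ satisfies
\begin{equation}\label{eq:leak}
\Pr[\text{the leg leaks}]\lesssim\tau3^{-h}.
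\end{equation}
Until a gate equation fires, its legs evolve as if it were absent. This gives the following fact.
\begin{itemize}
\item[($*$)] If the three legs of a gate are empty at the start of the window, then the first firing of its equation in the window, if any, is from the port on a leaking leg.
\end{itemize}

For a gate $g$ with head $R$, the \emph{isolated walk} starts the window in $\{o_R\}$, with all other gate equations deleted. Let $F_g$ be the event that it fires the equation of $g$ an odd number of times in the window. Gates of the same level have isomorphic isolated walks. Hence $\Pr[F_g]$ is a number $q_i$ that depends only on the level $i$ of $g$. This exact equality lets us preserve the exponentially small gap of Section~\ref{sec:networks} without knowing $q_i$ precisely.

\begin{lemma}\label{lem:rate}
For every level $i$ that is in use, $\tau3^{-\ell_i}\lesssim q_i\lesssim\tau3^{-\ell_i}$.
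\end{lemma}

\begin{proof}
In the isolated walk only $R$ is occupied before the first firing. By ($*$), the event $F_g$ therefore implies that the write leg leaks. So \eqref{eq:leak} gives the upper bound, and it also shows that the gate fires at all only with probability $o(1)$.

For the lower bound, take $\lfloor\tau/2^{\nu^2+1}\rfloor$ disjoint intervals of length $2^{\nu^2+1}$ in the window, and fix one. By Lemma~\ref{lem:clean}, with probability $1-o(1)$ the walk visits $\{o_R\}$ in the first half of this interval without having fired the gate.

From the first such visit, prescribe $O(1)$ jumps that take the particle to depth $2$ of the write leg. Let it reach the tap as in Lemma~\ref{lem:leg}(c). Then prescribe $O(\nu)$ jumps that fire the gate equation and take the two resulting particles to depth $D-\nu$ of the read legs. All this fits in the interval and has probability $\gtrsim3^{-\ell_i}$.

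Now consider the next $\tau$ units of time. The gate can fire again only if one of its legs leaks in this period, or if the gate-free outer walk from one of the two particles reaches depth $D$. By \eqref{eq:leak} and Lemma~\ref{lem:leg}(b), this has probability $o(1)$. So with probability $\gtrsim3^{-\ell_i}$ the gate fires exactly once in the window, and does so in the chosen interval. These events are disjoint for different intervals, and summing them gives the lower bound.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:sim}}\label{sec:complete}

Let $\Lambda_k$ be the random linear map by which the clocks of the window $[k\tau,(k+1)\tau]$ act on configurations. For a state $\xi$, write $\iota\xi=\{o_R:R\in\xi\}$. Window $k$ is \emph{good} if
\begin{itemize}
\item[(G1)] no read leg leaks and at most one write leg leaks, and
\item[(G2)] $k=0$ or $y_{(k+1)\tau}=\Lambda_k\iota\xi_k$.
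\end{itemize}

\emph{Bad windows are rare.} By \eqref{eq:leak} and independence, (G1) fails with probability
$\lesssim\tau3^{-D}+(\tau3^{-\ell})^2\lesssim3^{-2\nu^5}$.

For (G2), let $k\ge1$ and $z=y_{k\tau}+\iota\xi_k$. We need $\Lambda_kz=\emptyset$. By \eqref{eq:shallow}, all particles of $z$ have depth at most $\ell/2$, except with probability $\lesssim2^{-\ell/4}$. Since $\pi(z)=\emptyset$, Lemma~\ref{lem:clean} shows that the gate-free walk from $z$ dies within time $2^{\nu^2}\le\tau$, except with probability $\lesssim3^{-\ell}$. Apply Lemma~\ref{lem:leg}(b) to the particles of $z$ and to the injections. It shows that this walk reaches depth $\ell$ in that time with probability $\lesssim3^{-\ell/2}$. If it does not, it never meets a tap and coincides with the true walk from $z$. So (G2) fails with probability $2^{-\Omega(\ell)}$.

Put $K_0=3^{\nu^5+2\nu^4}$, so that $(K_0+2)\tau\le9^\ell$. By a union bound, the windows $0,\dots,K_0+1$ are all good with probability $1-o(1)$.

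\emph{The effect of one window.} Assume (G1), and start the walk at $\iota\xi$. If no leg leaks, then no gate fires, by ($*$). Suppose instead that the leaking leg is the write leg of a gate $g=(R\to A+B)$. Again by ($*$), no other gate fires. The walk from $\{o_R\}$ is therefore the isolated walk of $g$. The walk from $\{o_S\}$ with $S\ne R$ never fires $g$, since the first firing would have to come from a port in $R$. By linearity,
\[
\pi\Lambda_k\iota\xi=\begin{cases}\xi+R+A+B&\text{if }R\in\xi\text{ and }F_g\text{ occurs},\\ \xi&\text{otherwise.}\end{cases}
\]
Recall also that $F_{g'}$ can occur only if the write leg of $g'$ leaks.

Define the \emph{lazy chain} on states as follows. It applies each enabled gate of level $i$ with probability $q_i$, and otherwise stays put. We have shown that the law of $\pi\Lambda_k\iota\xi$ is within total variation distance $\lesssim3^{-2\nu^5}$ of one transition of this chain from $\xi$. The maps $\Lambda_k$ are independent. Together with (G2), this lets us couple $\xi_1,\dots,\xi_{K_0}$ with the lazy chain, with failure probability $o(1)$.

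\emph{Comparison with the network.} When the lazy chain moves, it chooses among the enabled gates in proportion to their probabilities $q_i$. These are equal within a level, and Lemma~\ref{lem:rate} gives $q_j/q_i\lesssim3^{-\nu^3}$ for $j>i$. So a move can be coupled with a step of $\mathcal N$, with failure probability $\lesssim3^{-\nu^3}$. Over $2^\nu$ moves the total is $o(1)$.

Every nonempty state has an enabled gate, and every gate changes the state. Also $q_i\gtrsim3^{-\nu^5-\nu^4}$ for all $i$. The expected number of windows needed to make $2^\nu$ moves or to reach $\emptyset$ is therefore $\lesssim3^{\nu^5+\nu^4}$, which is $o(K_0)$. Markov's inequality gives (i), with $K\le K_0$.

\emph{Locality.} Consider the walk from any configuration during a window satisfying (G1). By ($*$), the gates that can fire are those with an initially occupied leg, and at most one other. So the walk stays within distance $2$ of the registers it occupied at the start of the window. Applying this to windows $0$ and $1$ gives the first part of (ii). For $k\ge1$, (G2) shows that $y_{(k+1)\tau}$ lies within distance $2$ of $\xi_k$. One more window gives the second part. \qed

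\section{Conclusions}

Cheeger-type parameters give sufficient conditions for \WS{} to be fast or slow. Unless PH collapses, they cannot give an approximate characterization on all satisfiable instances of 3-XOR-SAT, and neither can any other parameter computable in PH. The reason is that annihilating walks on 3-uniform hypergraphs, unlike those on graphs, can make their own lifetime depend on the answer to a counting problem.

Three questions remain. First, does the hardness persist for acyclic or uniquely satisfiable instances? Our construction relies on dependent equations and on twin variables. Second, does it persist when each variable occurs in a bounded number of equations? Third, is the problem PSPACE-hard? Our machines amplify one real number, and we do not know whether a linear dynamics can sustain a general space-bounded computation.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:psi}}

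Differentiation gives
\[
\psi'(\lambda)=-\frac{4.8\cdot10^6}{(\lambda+400)^2}\Big(\frac{\lambda+400}{(\lambda+2)^2}+\frac1{\lambda+2}-\frac1{402}\Big),
\]
which is negative on $I$. Since $\psi(29)<363$ and $\psi(400)=12000/402>29$, we have $\psi(I)\subseteq I$. Since $\psi(100)>100.08$ and $\psi(101)<99.04$, there is a fixed point $\lambda^*\in(100,101)$. On $[100,101]$,
\[
|\psi'|\ge\frac{4.8\cdot10^6}{501^2}\Big(\frac{500}{103^2}+\frac1{103}-\frac1{402}\Big)>1.03 .
\]
Choose $\delta$ with $[\lambda^*-\delta,\lambda^*+\delta]\subseteq[100,101]$. The claimed inequality holds on this interval by the mean value theorem, and on the rest of $I$ by monotonicity. \qed

\subsection*{Estimating the running time by simulation}

Let $\Phi$ be satisfiable. Translating by a solution, we may assume for the analysis that it is homogeneous. Simulate $10mt$ rings of the assignment dynamics in the proof of Lemma~\ref{lem:dual}, from a uniformly random start. Let $\sigma$ be the probability of ending in a solution.

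If $\Tmax\le t$, the expected number of rings needed is at most $mt$, so $\sigma\ge9/10$. Conversely, the assignments that a fixed sequence of rings takes to solutions form a subspace. It contains either all assignments or at most half of them. (A similar factor of two appears in the comparison of voter models in \cite{ibm}.) So if $\sigma\ge3/4$, the sequence solves every start with probability at least $1/2$, and then $\Tmax\le20mt$. A constant number of trials distinguishes $\sigma\ge9/10$ from $\sigma<3/4$ with bounded error.

\end{document}
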